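# A Square-Root Law for LLM Decoding and Alignment under Average DDMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Diminishing distance with more commons (DDMC), introduced by Shin, Yang, Xu and Hajiaghayi (2025), says that appending a common token never widens the utility gap between two prefixes. We determine what this structure is worth when it holds only on average over the LLM's next token.

The answer is a square root. For an arbitrary LLM and responses of length $L$, a beam of width $O(\sqrt{NL/\varepsilon})$ stochastically dominates best-of-$N$ sampling up to an additive $\varepsilon$, and no decoder has a smaller exponent of $N$. Under a coupled form of the assumption, the KL-regularized optimal policy with temperature $\beta$ and coverage coefficient $C$ can be sampled with $\tilde\Theta(L\sqrt{C/\beta})$ queries, without a process verifier. If the gap is controlled in $q$-th moment, the optimal exponent is $1/(q+1)$. Under noisy user feedback it is $\min\{1,3/(q+1)\}$, so the assumption saves computation for every $q\ge1$ but saves feedback only for $q>2$.

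## 1 Introduction

Decoding-time alignment steers a frozen large language model (LLM) toward a user's utility by spending computation at inference. The standard tools are best-of-$N$ and rejection sampling. Both generate about $N$ responses to find one that occurs with probability $1/N$, and without further structure this is unavoidable (Block & Polyanskiy, 2023; Foster et al., 2025).

Shin et al. (2025) proposed DDMC as such a structure. Their guarantees need it for every token, together with the assumption that a single deviation from the optimal sequence barely changes the utility. Their experiments show only an average trend, and they suggest that DDMC may hold in expectation. They also ask how to incorporate KL regularization, and when other decoders provably beat greedy decoding.

The average version is a different problem. Some tokens may now widen a gap, and a run of them can turn an invisible difference into a decisive one. The optimal sequence becomes exponentially hard to find, so the question is how much faster than sampling a decoder can be. Our contributions are as follows.

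- We show that average DDMC gives a quadratic speedup over best-of-$N$, and no more, with no restriction on the LLM.
- We determine the query complexity of KL-regularized alignment under coupled DDMC, up to logarithms, jointly in coverage, temperature and length.
- We find the optimal exponent under bandit feedback, which has a threshold at the second moment.

Section 2 gives the setup. Sections 3, 4 and 5 treat decoding, alignment and bandit feedback, and Section 6 gives applications. Related work and proofs are in the appendix.

### 1.1 Overview of results, assumptions, and implications

The table gives query complexities under the first-moment assumptions, for $N\ge1/\varepsilon$ and $C\ge1/\beta$.

| Task | Form of DDMC | Plain sampling | Upper bound | Lower bound |
|---|---|---|---|---|
| Match best-of-$N$ | average | $LN$ | $O(L\sqrt{NL/\varepsilon})$ | $\tilde\Omega(L\sqrt{N/\varepsilon})$ |
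| Match best-of-$N$ | coupled | $LN$ | $\tilde O(L\sqrt{N/\varepsilon})$ | $\tilde\Omega(L\sqrt{N/\varepsilon})$ |
| Sample the aligned policy | coupled | $LC$ | $\tilde O(L\sqrt{C/\beta})$ | $\tilde\Omega(L\sqrt{C/\beta})$ |

The square root arises because two searches multiply. Along a random response, the conditional probability of success is a martingale starting at $1/N$. Hence $B$ samples expose a prefix at which it has reached about $B/N$. The decoder cannot recognize this prefix. However, a beam that covers the utility scale at resolution $1/B$ follows its continuations with probability $1-O(L/(B\varepsilon))$. Once $B/N$ exceeds the failure probability, the beam must follow a successful continuation.

We never assume that a prefix with high utility is promising. The utility is used only to decide which prefixes are interchangeable.

## 2 Problem Setup

Fix a prompt and a token set $\mathcal V$ of size $n$. A *response* is a sequence of $L$ tokens, padded with end-of-sequence tokens if needed. The *level* of a prefix is its length. We write $y{:}\tau$ for concatenation and $y^{(1:k)}$ for the first $k$ tokens. Every prefix has a utility $u(y)\in[0,1]$. The LLM has next-token law $p(\cdot\mid y)$, and $Y$ denotes a response drawn from it. The moment $q\ge1$ is a fixed constant, and $\tilde O,\tilde\Omega$ hide logarithms of the parameters.

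**Queries.** A query at an incomplete prefix $y$ returns $p(\cdot\mid y)$ and $u(y{:}\tau)$ for all $\tau$. This is the work of one step of greedy decoding; counting single evaluations multiplies our upper bounds by $n$. Like best-of-$N$, a decoder may examine several prefixes before committing to its output. Our lower bounds use $n=2$ and hold for randomized decoders that query arbitrary prefixes.

**LLM decoding problem.** Let
$$t_N=\max\{t:\Pr(u(Y)\ge t)\ge1/N\}.$$
Best-of-$N$ reaches $t_N$ with probability at least $1-1/e$ using $LN$ queries. A response is *$(N,\varepsilon)$-good* if its utility is at least $t_N-\varepsilon$, where $\varepsilon\in(0,1]$. Our rates are expressed through
$$\Gamma_q(N,\varepsilon)=\min\{N,\ (N/\varepsilon^q)^{1/(q+1)}\}.$$

**LLM alignment problem.** For $\beta\in(0,1]$, the maximizer of $\mathbb E_\pi u-\beta\,\mathrm{KL}(\pi\|p)$ is $\pi^*(y)\propto p(y)e^{u(y)/\beta}$. The decoder must sample from it. It knows an upper bound $\bar u$ on the utility of responses and a number $C$ with
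$$\mathbb E\,e^{(u(Y)-\bar u)/\beta}\ge1/C.$$
Rejection sampling uses at most $LC$ queries in expectation. If $\bar u$ is attained on the support of $p$, the smallest valid $C$ is the coverage coefficient $\max_y\pi^*(y)/p(y)$.

## 3 Decoding under Average DDMC

### 3.1 Diminishing distance on average

DDMC requires $|u(y{:}\tau)-u(z{:}\tau)|\le|u(y)-u(z)|$ for all prefixes $y,z$ of the same level and all tokens $\tau$. We weaken it as follows.

**Assumption 3.1 ($q$-average DDMC).** For all incomplete prefixes $y,z$ of the same level,
$$\mathbb E_{\tau\sim p(\cdot\mid y)}|u(y{:}\tau)-u(z{:}\tau)|^q\le|u(y)-u(z)|^q.$$

DDMC implies this for every $q$ and every LLM. The case $q=1$ is the weakest.

**Discussion.** Bayesian scores give a natural example. Suppose $p$ mixes two topics, each emitting i.i.d. tokens, and $u(y)$ is the posterior of one topic. An informative token multiplies a small posterior by roughly its likelihood ratio, which violates DDMC. Assumption 3.1 still holds with $q=1$ (Appendix B.5).

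**Discussion.** The experiments of Shin et al. also average over the pair $(y,z)$, so they do not verify Assumption 3.1. That further averaging permits no speedup. Take uniform bits and $N=2^L$. Let $u$ be the first bit on nonempty incomplete prefixes, and the indicator of a secret string on responses. The mean gap never increases under a common token, yet finding the secret takes $\Omega(N)$ queries.

We first state what no decoder can do.

**Proposition 3.2.** Let $\varepsilon\le1/2$, $L\ge2\log_2N+2$ and $\Gamma_q(N,\varepsilon)\ge352$. A decoder that returns an $(N,\varepsilon)$-good response with probability above $1/4$ on every instance satisfying Assumption 3.1 needs $\Omega(L\,\Gamma_q(N,\varepsilon)/\log L)$ queries. This remains true if Assumption 4.2 below is also imposed.

### 3.2 Seeded beam search

Our decoder feeds independent samples into a beam that is spread across the utility scale. It does not need to know $q$.

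> **Algorithm 1: SeededBeam($B$)**
> 1. Draw independent seeds $Y_1,\dots,Y_B\sim p$. Set $S_0=\{\emptyset\}$ and divide $[0,1]$ into $B$ equal intervals.
> 2. For $k=1,\dots,L$:
>    - Let the pool $P_k$ consist of all one-token extensions of $S_{k-1}\cup\{Y_i^{(1:k-1)}:i\le B\}$.
>    - Form $S_k$ by keeping, in each interval, one pool member of smallest utility and one of largest utility.
> 3. Return the member $\hat y$ of $P_L$ with the largest utility.

**Theorem 3.3.** Under Assumption 3.1, SeededBeam makes at most $3BL$ queries, and for all $t\in\mathbb R$ and $\varepsilon>0$,
$$\Pr(u(\hat y)\le t)\le\Pr(u(Y)\le t+\varepsilon)^{N'},\qquad N'=B\max\Big\{1,\frac{(2B\varepsilon)^q}{L}\Big\}.$$
Thus, for $B=\lceil\min\{N,(NL/\varepsilon^q)^{1/(q+1)}\}\rceil$, the variable $u(\hat y)+\varepsilon$ stochastically dominates the utility of best-of-$N$. In particular, $\hat y$ is $(N,\varepsilon)$-good with probability at least $1-1/e$.

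The proof has three steps.

*Step 1 (Excess value).* We measure a prefix by the martingale $V(y)=\mathbb E[(u(Y)-t)_+^q\mid y]$.

*Step 2 (Seeding).* By optional stopping, with probability at least $\min\{1,V(\emptyset)/\theta\}$ a seed either beats $t$ or puts a prefix with $V\ge\theta$ into a pool.

*Step 3 (Tracking).* We follow a fictitious random continuation of that prefix. Its distance to the beam grows so slowly that $\theta=L(2B)^{-q}$ forces the output above $t$.

## 4 KL-regularized Alignment

SeededBeam moves continuations from one prefix to another. This nearly preserves utility, but it need not preserve likelihood. For sampling, some relation between the two is necessary.

**Proposition 4.1.** Let $C=2^{L-1}\ge4$ and $\beta\le1/\ln C$. Even under DDMC for every token, sampling $\pi^*$ within total variation $1/4$ for an arbitrary LLM needs at least $C/4-1$ queries.

We therefore let each prefix draw its own token.

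**Assumption 4.2 ($q$-coupled DDMC).** For all incomplete prefixes $y,z$ of the same level, some coupling of $\tau\sim p(\cdot\mid y)$ and $\tau'\sim p(\cdot\mid z)$ satisfies
$$\mathbb E|u(y{:}\tau)-u(z{:}\tau')|^q\le|u(y)-u(z)|^q.$$

The decoder does not know the coupling. The Bayesian example satisfies this assumption too, with $q=1$.

Our sampler handles a general target $\pi_g(y)\propto p(y)g(u(y))$. Suppose $g:[0,1]\to[0,1]$, the function $g^{1/q}$ is $(\Lambda/q)$-Lipschitz for some $\Lambda\ge1$, and $Z:=\mathbb E\,g(u(Y))\ge1/C$. For $\pi^*$, take $g(x)=e^{\min\{x-\bar u,0\}/\beta}$ and $\Lambda=1/\beta$.

If $\Lambda>C$, we use rejection sampling. Otherwise set
$$\delta=(\Lambda/C)^{q/(q+1)},\quad R=1+\frac1\delta,\quad H=\lfloor\log_2L\rfloor+1,\quad\alpha=\frac1{3H},\quad M=\Big\lceil\frac{\Lambda}{\alpha\delta^{1/q}}\Big\rceil.$$
The sampler learns a guide $G$ that approximates
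$$W(y)=1+\mathbb E[g(u(Y))\mid y]/\delta\ \in[1,R].$$
A *cell* is the set of prefixes of one level whose utilities lie in one of $M$ equal intervals. For $k<L$, let $k^+$ be $k$ plus the largest power of two dividing $L-k$. The parameters $K,\bar J,T$ below are set in Appendix B.3.

> **Algorithm 2: SplitSample**
>
> *Split$(y,k')$.* Start with the particle $(y,m_0)$, where $m_0=\sum_\tau p(\tau\mid y)G(y{:}\tau)$. Level by level until level $k'$, replace each particle $(z,m)$ as follows.
> 1. Compute $m_\tau=\max\{m,G(z{:}\tau)\}$ for all $\tau$.
> 2. Draw $\tau\sim p(\cdot\mid z)$ and create $(z{:}\tau,m_\tau)$.
> 3. For every $\tau$, create an independent $\mathrm{Poisson}\big(p(\tau\mid z)(m_\tau/m-1)\big)$ number of further copies of $(z{:}\tau,m_\tau)$.
>
> Return $m_0$ and the final particles $(y_i,m_i)$.
>
> *Guide $G(y)$.* If $y$ is a response, return $1+g(u(y))/\delta$. Otherwise return the entry stored for its cell. If there is none, first run Split$(y,|y|^+)$ a total of $K$ times and store the average of $m_0\sum_iG(y_i)/m_i$, clipped to $[1,R]$.
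>
> *Main loop.* Make up to $T$ trials. In each, run Split$(\emptyset,L)$, output $y_i$ with probability $g(u(y_i))/(\delta m_i\bar J)$, and continue with the remaining probability. If all trials fail, or any run of Split ever has more than $\bar J$ particles, output an arbitrary response.

**Theorem 4.3.** Under Assumption 4.2, for every $\xi\in(0,1/2)$, one can sample $\pi_g$ within total variation $\xi$ using $L\,\Gamma_q(C,1/\Lambda)\operatorname{polylog}(eLC/\xi)$ queries. In particular, $\tilde O(L\,\Gamma_q(C,\beta))$ queries suffice for $\pi^*$.

Conversely, suppose $\Delta:=\beta\ln(4C)\le1$, $\Gamma_q(C,\Delta)\ge176$ and $L\ge2\log_2C+2$. Then sampling $\pi^*$ within total variation $1/4$ under Assumption 4.2 needs $\Omega\big(L\,\Gamma_q(C,\beta)/(\log L\log C)\big)$ queries.

The upper bound has four steps.

*Step 1 (Cells).* $W$ varies by a factor of at most $e^\alpha$ within a cell.

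*Step 2 (Splitting).* Particles multiply only when the guide reaches a new maximum. Their number is polylogarithmic, however long the run.

*Step 3 (Dyadic bootstrapping).* An entry inherits bias only from level $k^+$. Errors therefore accumulate over $H$ hops instead of $L$ levels.

*Step 4 (Balancing).* Learning the guide costs $\tilde O(LM)$ and sampling costs $\tilde O(L\delta C)$. Our choice of $\delta$ equates the two.

## 5 Tokenized Multi-armed Bandit

Now suppose that $u$ is seen only through the user. In each round the learner submits a prefix and receives an independent reward in $[0,1]$ with mean $u(y)$. Prefixes are closed with an end-of-sequence token, as in GreedyETC of Shin et al. Access to $p$ is free. We count the rounds needed to return an $(N,\varepsilon)$-good response.

**Proposition 5.1.** Let $N\ge2^{q+1}$, $L\ge\log_2N$ and $\varepsilon\le1/4$. Success with probability at least $1/2$ needs $\Omega(N^{\min\{1,3/(q+1)\}})$ rounds, even when $p$ is uniform and Assumptions 3.1 and 4.2 both hold.

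Taking $N=2^L$ shows that the optimal sequence is exponentially hard to approach. The exponent of $N$ is attained.

**Theorem 5.2.** Under Assumption 3.1, an $(N,\varepsilon)$-good response can be found with probability at least $3/4$ in
$$\tilde O\big(\min\{N\varepsilon^{-2},\ nL^4\varepsilon^{-3}N^{3/(q+1)}\}\big)$$
rounds.

**Discussion.** Detecting a gap $\rho$ through noise takes about $\rho^{-2}$ rounds. In the hard instance, waiting for the LLM to amplify that gap takes about $\rho^{-q}$ samples. Detection is cheaper exactly when $q>2$.

## 6 Applications

### 6.1 Decoding long responses

Coupled DDMC removes the extra power of $L$ in Theorem 3.3 and matches Proposition 3.2 up to logarithms.

**Corollary 6.1.** Under Assumption 4.2, an $(N,\varepsilon)$-good response can be found with probability at least $1-\xi$ using $\tilde O(L\,\Gamma_q(N,\varepsilon))$ queries.

### 6.2 Embedding distances

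Shin et al. also measure DDMC for distances between embeddings. Suppose that queries also return embeddings $e(y{:}\tau)\in[0,1]^d$, and that $u$ is 1-Lipschitz in $e$ on responses under the maximum norm. Replace the utility gaps in Assumptions 3.1 and 4.2 by maximum-norm distances between embeddings.

**Corollary 6.2.** For fixed $d$, the average assumption yields an $(N,\varepsilon)$-good response with probability at least $1-1/e$ from $O\big(L(NL^q/\varepsilon^q)^{d/(d+q)}\big)$ queries. Proposition 3.2 and Theorem 4.3 hold with $\Gamma_q(N,\varepsilon)$ replaced by $\min\{N,(N/\varepsilon^q)^{d/(d+q)}\}$, and with constants and logarithmic powers depending on $d$.

The polynomial speedup therefore fades as the dimension grows.

## 7 Conclusion

Average DDMC reduces the cost of matching best-of-$N$ to its square root, and its coupled form does the same for KL-regularized alignment. Saving user feedback requires more than two moments.

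Two gaps remain. For arbitrary LLMs, our query bounds differ by a factor of up to $\tilde O(L^{1/(q+1)})$. Our feedback bounds are tight only in $N$. We have also not tested the assumptions on real models, and both still quantify over every pair of prefixes.

## A Related work

**Decoding-time alignment.** Foster et al. (2025) show that coverage lower bounds computation, and bypass this under linear representation assumptions. Rohatgi et al. (2025) and Golowich et al. (2026) sample tilted distributions when given an approximate value function. For a constant-factor approximation, their work bounds are at least quadratic in the length. Their algorithms can use sampled tokens, whereas ours score the whole vocabulary and receive no value function. He et al. (2026) analyze beam search in terms of token-level coverage.

**Contraction and binning.** Contraction on average is classical (Diaconis & Freedman, 1999), and Assumption 4.2 with $q=1$ is nonnegative coarse Ricci curvature (Ollivier, 2009). Keeping representatives of bins underlies weighted ensemble (Huber & Kim, 1996) and Go-Explore (Ecoffet et al., 2021). Sorting particles can beat Monte Carlo rates for integration (L'Ecuyer et al., 2008; Gerber & Chopin, 2015). Closest to our setting, Liu et al. (2026) apply weighted ensemble to LLMs and give an asymptotic variance criterion for beating direct sampling. Our results are nonasymptotic minimax rates in the rarity of the target.

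**Borrowed techniques.** Balancing random samples against a subsequent search goes back to Aldous (1983). Keeping both extremes of each interval is from Kellerer et al. (2003). Our tracking argument randomizes the fictitious extension of Shin et al. (2025). SplitSample combines multilevel splitting (Kahn & Harris, 1951; Dean & Dupuis, 2009), learned guides (Guarniero et al., 2017), binary indexing (Fenwick, 1994) and an outer rejection loop as in Golowich et al. (2026).

## B Proofs

### B.1 Proof of Theorem 3.3

Fix $t$ and let $V(y)=\mathbb E[(u(Y)-t)_+^q\mid y]$, where $Y$ continues $y$ according to $p$. Given $\theta>0$, call a response *lucky* if its utility exceeds $t$, or if one of its incomplete prefixes has a one-token extension with $V\ge\theta$.

**Lemma B.1 (Seeding).** $\Pr(Y\text{ is lucky})\ge\min\{1,V(\emptyset)/\theta\}$.

*Proof.* If $V(\emptyset)\ge\theta$, some extension of $\emptyset$ has $V\ge\theta$, so every response is lucky. Otherwise, let $\sigma$ be the first $k<L$ at which $Y^{(1:k)}$ has an extension with $V\ge\theta$, and let $\sigma=L$ if there is none. Then $V(Y^{(1:\sigma)})<\theta$ always. If $Y$ is not lucky, then $\sigma=L$ and $V(Y)=0$. Optional stopping gives
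$$V(\emptyset)=\mathbb E\,V(Y^{(1:\sigma)})\le\theta\Pr(Y\text{ is lucky}).\qquad\square$$

For a set $S$ of prefixes, write $\operatorname{dist}(x,S)=\min_{z\in S}|x-u(z)|$.

**Lemma B.2 (Tracking).** Impose Assumption 3.1 and let $r>0$. Fix nonempty sets $S_k\subseteq P_k$ at levels $1,\dots,L$ such that $P_{k+1}$ contains all extensions of $S_k$. Suppose $u\le t$ on $P_L$.

1. If $\operatorname{dist}(x,S_k)\le\max\{\operatorname{dist}(x,P_k),r\}$ for all $x,k$, then every pool member has $V<Lr^q$.
2. If $\operatorname{dist}(x,S_k)\le\operatorname{dist}(x,P_k)+r$ for all $x,k$, then every pool member has $V<(Lr)^q$.

*Proof.* Take $y\in P_k$, and let $Y$ be a fresh continuation of $y$, with the pools held fixed. Put $D_j=\operatorname{dist}(u(Y^{(1:j)}),P_j)$, so that $D_k=0$.

Let $z$ be the member of $S_j$ nearest in utility to $Y^{(1:j)}$. Appending the next token of $Y$ to $z$ gives a member of $P_{j+1}$. By Assumption 3.1,
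$$\mathbb E[D_{j+1}^q\mid Y^{(1:j)}]\le\operatorname{dist}(u(Y^{(1:j)}),S_j)^q.$$
In case 1 the right side is at most $D_j^q+r^q$, so $\mathbb ED_L^q\le(L-k)r^q$. In case 2, Minkowski's inequality gives $\|D_{j+1}\|_q\le\|D_j\|_q+r$, so $\mathbb ED_L^q\le((L-k)r)^q$.

Since $u\le t$ on $P_L$, we have $D_L\ge(u(Y)-t)_+$. Hence $V(y)\le\mathbb ED_L^q$, and $k\ge1$ gives both claims. $\square$

*Proof of the theorem.* SeededBeam queries at most $3B$ prefixes per level.

It satisfies case 1 with $r=1/(2B)$. To see this, let $z$ be the pool member nearest to $x$, and let $a\le u(z)\le b$ be the utilities kept in its interval. If $x\in[a,b]$, one of $a,b$ is within $r$ of $x$. Otherwise one of them is at least as close to $x$ as $u(z)$ is.

Set $\theta=Lr^q$. A lucky seed either lies in $P_L$ with utility above $t$, or supplies a pool member with $V\ge\theta$. By Lemma B.2, $u(\hat y)>t$ in both cases.

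Let $\zeta=\Pr(u(Y)>t+\varepsilon)$ and $A=\max\{1,\varepsilon^q/\theta\}$. Each seed is lucky with probability at least $\zeta$ by definition. Since $V(\emptyset)\ge\varepsilon^q\zeta$, Lemma B.1 raises this to $\min\{1,A\zeta\}$. By independence and Bernoulli's inequality,
$$\Pr(u(\hat y)\le t)\le(1-\min\{1,A\zeta\})^B\le(1-\zeta)^{AB},$$
and $AB=N'$. $\square$

### B.2 Query lower bounds

**Lemma B.3.** Let $\Delta\in(0,1]$, $\Gamma=\Gamma_q(N,\Delta)\ge176$ and $L\ge2\log_2N+2$. There is a family of binary instances satisfying Assumptions 3.1 and 4.2 in which $u(Y)\in\{1-\Delta,1\}$ almost surely and $\Pr(u(Y)=1)\ge1/N$. Returning a response of utility above $1-\Delta$ with probability above $1/4$ on every member needs $\Omega(L\Gamma/\log L)$ queries.

*Proof.* *(Construction)* Let $m=2^a\ge8$ be the largest power of two not exceeding $\Gamma/22$. Set
$$\kappa=L-a-1\ge L/2,\qquad\lambda=\min\{1,(22\Delta m)^{-q}\}.$$
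The definition of $\Gamma$ gives $\lambda/m\ge1/N$. Each *lane* $j\in\{0,\dots,m-1\}$ has an independent uniform password of $\kappa$ bits. An independent uniform lane $j^*$ is special. A response has three phases.

1. The first $a$ tokens are uniform, and $u$ is the binary fraction they spell. At level $a$ it equals $j/m$, which defines the lane $j$.
2. Over the next $\kappa$ positions, $p$ emits the lane's password bits deterministically. A prefix with $o$ matches in its first $i$ password positions has utility
$$u=(1+1/\kappa)^{-i}x,\qquad x=\frac{j+o/(2\kappa)}m.$$
3. The last token $\tau$ equals 1 with probability $\lambda$, and
$$u(y{:}\tau)=1-\Delta+\tau\Delta\psi(y),\qquad\psi(y)=\mathbf 1\{j=j^*\}(4o/\kappa-3)_+.$$

Under $p$ we have $o=\kappa$. Thus $u(Y)=1$ with probability $\lambda/m$, and $u(Y)=1-\Delta$ otherwise.

*(Assumptions)* In phase 1, a common token preserves gaps.

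In phase 2, a common token leaves $x(y)-x(z)$ unchanged within a lane. Across lanes, $|x(y)-x(z)|\ge1/(2m)$, and the token changes this by at most $1/(2\kappa m)$. The growth factor is at most $1+1/\kappa$, which the rescaling cancels. If each prefix instead appends its own password bit, $x(y)-x(z)$ is unchanged. So both assumptions hold in phase 2.

At level $L-1$, we have $|\psi(y)-\psi(z)|\le8m|x(y)-x(z)|$, both within and across lanes. The scale factor is at least $1/e$, so $|\psi(y)-\psi(z)|\le22m|u(y)-u(z)|$. Since $\lambda(22\Delta m)^q\le1$, a common last token satisfies the required inequality. In phases 1 and 3 the common token is also a valid coupling.

*(Counting)* By averaging, it suffices to treat a deterministic algorithm making $Q$ queries. Run it on the null instance with $\psi\equiv0$. A sequence of length at least $L-1$ *cracks* its lane if $o>3\kappa/4$. By Hoeffding's inequality, a fixed sequence does so with probability at most $e^{-\kappa/8}$.

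Each null query has at most $2\kappa$ possible answers, determined by the match count and the next password bit. So there are at most $(2\kappa)^Q$ transcripts, and each fixes $Q+1$ sequences, counting the output. Take a union bound over transcripts and over sets of $m/8$ of these sequences lying in distinct lanes:
$$\Pr(\text{at least }m/8\text{ lanes are cracked})\le(4\kappa)^{Q+1}e^{-m\kappa/64}.$$
If $(Q+1)\ln(4\kappa)\le m\kappa/128$, this is at most $e^{-m\kappa/128}\le1/(4\kappa)\le1/8$.

The null run is independent of $j^*$, so it then cracks $j^*$ with probability at most $1/4$. When it does not, the real run is identical and its output has utility $1-\Delta$. Success above $1/4$ therefore needs $Q+1>m\kappa/(128\ln(4\kappa))$. It also needs $Q\ge1$, since a blind guess finds $j^*$ with probability $1/m$. The bound follows from $m>\Gamma/44$. $\square$

*Proof of Proposition 3.2.* Apply Lemma B.3 with $\Delta=2\varepsilon$. Then $t_N=1$, so a good response has utility above $1-\Delta$. Also $\Gamma_q(N,2\varepsilon)\ge\Gamma_q(N,\varepsilon)/2$. $\square$

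*Proof of the lower bound in Theorem 4.3.* Apply Lemma B.3 with $N=C$, $\Delta=\beta\ln(4C)$ and $\bar u=1$. Responses of utility 1 contribute at least $1/C$ to $Z$, and the others contribute at most $1/(4C)$. Thus $\pi^*$ gives utility 1 probability at least $4/5$, and the sampler returns such a response with probability above $1/4$. Finally, $\Gamma_q(C,\Delta)\ge\Gamma_q(C,\beta)/\ln(4C)$. $\square$

*Proof of Proposition 4.1.* Let the first $L-1$ tokens be uniform bits. The LLM then emits 1 after a secret prefix $s$, and 0 otherwise. Let $u$ be zero on incomplete prefixes and the last token on responses, so DDMC holds. With $\bar u=1$ we have $1/C\le Z\le2/C$, and so $\pi^*(s{:}1)\ge1/2$. The sampler must output $s{:}1$ with probability at least $1/4$. For uniform $s$, an algorithm with $Q$ queries does so with probability at most $(Q+1)/C$. $\square$

### B.3 Proof of the upper bound in Theorem 4.3

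If $\Lambda>C$, then $\Gamma_q(C,1/\Lambda)=C$, and $\lceil C\ln(1/\xi)\rceil$ rounds of rejection sampling suffice. Assume $\Lambda\le C$. Note that $W(y)=\sum_\tau p(\tau\mid y)W(y{:}\tau)$.

**Lemma B.4 (Cells).** If $y,z$ share a cell, then $W(y)\le e^\alpha W(z)$.

*Proof.* Iterating Assumption 4.2 couples continuations $Y,Y'$ of $y,z$ so that $\|u(Y)-u(Y')\|_q\le|u(y)-u(z)|\le1/M$. Put $h(y)=\mathbb E[g(u(Y))\mid y]^{1/q}$. By Minkowski's inequality,
$$|h(y)-h(z)|\le\frac{\Lambda}{qM}\le\frac{\alpha\delta^{1/q}}q.$$
Now $W^{1/q}$ is the $\ell_q$ norm of the vector $(1,\delta^{-1/q}h)$. It is therefore at least 1, and it differs by at most $\alpha/q$ between $y$ and $z$. Hence $W(y)/W(z)\le(1+\alpha/q)^q\le e^\alpha$. $\square$

Let $\ell=\max\{1,\ln R\}$ and $\nu=800\ell^2$.

**Lemma B.5 (Splitting).** Suppose every guide value lies in $[W/2,2W]\cap[1,R]$. The values may depend on the history, provided they are fixed before the corresponding offspring are drawn. Let $J$ be the final number of particles of Split$(y,k')$. Conditionally on the history when $m_0$ is computed:

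1. Every fixed $f\ge0$ satisfies $\mathbb E\sum_if(y_i)/m_i=\mathbb E[f(Y^{(1:k')})\mid y]/m_0$.
2. Every particle $(z,m)$ satisfies $W(z)/m\le2$.
3. $\mathbb E\,e^{J/\nu}\le2$.

*Proof.* Give each particle $(z,m)$ weight $1/m$. It creates $p(\tau\mid z)m_\tau/m$ copies of $z{:}\tau$ in expectation, each of weight $1/m_\tau$. Their expected total weight is $p(\tau\mid z)/m$, and induction on the level proves (1). Part (2) holds because $m_0\ge W(y)/2$ and $m_\tau\ge G(z{:}\tau)$.

For (3), set $s=1/(20\ell)$ and
$$a(m)=s-20s^2\ln m\in[0,s],\qquad\Phi(z,m)=(1+s^2)\Big(1+a(m)\frac{W(z)}m\Big).$$
We show that the product of $\Phi$ over the population is a supermartingale. Fix a particle $(z,m)$ and the guide values of its extensions. Write
$$p_\tau=p(\tau\mid z),\quad W_\tau=W(z{:}\tau),\quad a_\tau=a(m_\tau),\quad X_\tau=W_\tau/m_\tau,\quad\mu_\tau=p_\tau(m_\tau/m-1),$$
and let
$$D=\sum_\tau\mu_\tau X_\tau=\sum_\tau p_\tau\frac{W_\tau}m\Big(1-\frac m{m_\tau}\Big)\le2.$$
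Always $X_\tau\le2$. If $\mu_\tau>0$, then $m_\tau=G(z{:}\tau)$, so $X_\tau\ge1/2$. Hence $\sum_\tau\mu_\tau\le2D$.

By the Poisson generating function, the expected product of $\Phi$ over the offspring is $(1+s^2)(1+A)e^{x_1+x_2}$, where
$$A=\sum_\tau p_\tau a_\tau X_\tau\le2s,\qquad x_1=\sum_\tau\mu_\tau a_\tau X_\tau\le sD,\qquad x_2=s^2\sum_\tau\mu_\tau(1+a_\tau X_\tau)\le3s^2D.$$
Put $x=x_1+x_2\le2sD\le1$. Using $e^x\le1+x+x^2$,
$$(1+A)e^x\le1+A+x_1+\big(x_2+Ax+(1+A)x^2\big)\le1+A+x_1+(3+4+12)s^2D.$$
We have $A+x_1=\sum_\tau p_\tau a_\tau W_\tau/m$. Since $1-m/m_\tau\le\ln(m_\tau/m)$, we also have
$$20s^2D\le\sum_\tau p_\tau\big(a(m)-a_\tau\big)\frac{W_\tau}m.$$
Adding these gives $(1+A)e^x\le1+a(m)W(z)/m$, which is the supermartingale inequality.

Replacing the particles one at a time, we obtain
$$\mathbb E(1+s^2)^J\le\Phi(y,m_0)\le(1+s^2)(1+2s)\le2.$$
Finally, $1+s^2\ge e^{s^2/2}=e^{1/\nu}$. $\square$

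*Proof of the upper bound.* Let $\chi=\ln(eLC/\xi)$. For a large absolute constant $c$, set
$$K=\lceil c\chi^7\rceil,\qquad\bar J=\lceil c\chi^3\rceil,\qquad\gamma_0=\frac1{2(1+\delta C)\bar J},\qquad T=\lceil c\chi/\gamma_0\rceil.$$
Here $\ell$, $H$ and $\ln M$ are all $O(\chi)$. The guide recurses only to deeper levels, so each cell is computed at most once.

*(Ideal process)* Let $w(k)\le H$ be the number of ones in the binary expansion of $L-k$. Then $w(k^+)=w(k)-1$. Consider an ideal process with two changes.

- A new entry computed from $y$ at level $k$ is corrected to $W(y)$ unless it is within a factor $e^{(2w(k)-1)\alpha}$ of $W(y)$.
- No run is aborted. A trial with $J>\bar J$ simply selects nothing.

The real and ideal processes agree unless a correction occurs or some run has $J>\bar J$, since populations never shrink. By Lemma B.4, the ideal guide at level $k$ is always within a factor $e^{2w(k)\alpha}\le e^{2/3}<2$ of $W$. Thus Lemma B.5 applies to every ideal run.

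*(Corrections are unlikely)* Consider the $K$ runs that compute an entry from $y$ at level $k$. They share the same $m_0$. In each, $S=\sum_iW(y_i)/m_i$ has conditional mean $\mu=W(y)/m_0\ge1/2$ given the past. Also $S\le2J$, so its conditional moments satisfy $\mathbb ES^j\le2\,j!\,(2\nu)^j$. Summing the exponential series gives
$$\mathbb E[e^{\lambda S}\mid\text{past}]\le e^{\lambda\mu+16\nu^2\lambda^2}\qquad\text{for }|\lambda|\le1/(4\nu).$$
Chernoff's bound for the average $\bar S$ yields
$$\Pr(|\bar S-\mu|\ge\alpha/4)\le2\exp\Big(-\frac{K\alpha^2}{1024\nu^2}\Big)=2e^{-\Omega(c\chi)}.$$
Outside this event, $m_0\bar S$ is within a factor $e^\alpha$ of $W(y)$. The entry uses $G$ in place of $W$ at level $k^+$, which costs a further factor of at most $e^{2w(k^+)\alpha}$. Clipping only helps, so no correction is needed.

There are at most $LM$ entries and $LMK+T$ runs. Each run has $J>\bar J$ with probability at most $2e^{-\bar J/\nu}=2e^{-\Omega(c\chi)}$. For large $c$, a union bound shows that the two processes differ with probability at most $\xi/4$.

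*(Output law)* At level $L$ we have $m_i\ge W(y_i)\ge g(u(y_i))/\delta$. So the selection probabilities sum to at most $J/\bar J$, and they are valid when $J\le\bar J$.

Condition on the history when the root's $m_0$ is first computed, and put $\gamma=Z/(\delta m_0\bar J)$. Since $m_0\le2(1+Z/\delta)$, we have $\gamma\ge\gamma_0$. By Lemma B.5(1), each ideal trial outputs $y$ with conditional probability at most $\gamma\pi_g(y)$. It outputs something with conditional probability at least
$$\gamma-\mathbb E\big[(J/\bar J)\mathbf 1\{J>\bar J\}\big]\ge\gamma-2e^{-\bar J/\nu}\ge\gamma(1-\xi/8).$$
The first inequality uses $J/\bar J\le e^{(J-\bar J)/\nu}$ for $J\ge\bar J\ge\nu$, and the second holds for large $c$.

Summing over trials, $y$ is selected with probability at most $\pi_g(y)/(1-\xi/8)$. All trials fail with probability at most $e^{-\gamma_0T/2}\le\xi/8$. The real output is therefore within total variation $\xi/7+\xi/8+\xi/4<\xi$ of $\pi_g$.

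*(Cost)* A run from level $k$ to level $k'$ makes at most $\bar J(k'-k)$ queries. Each of the $H$ hop lengths $2^b$ occurs at most $L/2^b$ times, so $\sum_k(k^+-k)\le LH$. The total is at most $L\bar J(MKH+T)$. The claim follows from $\delta C=\Lambda\delta^{-1/q}=\Gamma_q(C,1/\Lambda)$. This query bound holds on every execution, even if $Z<1/C$. $\square$

### B.4 Proofs for bandit feedback

*Proof of Proposition 5.1.* Let $a=\lfloor\log_2N/(q+1)\rfloor$, $b=\lfloor qa\rfloor$ and $\rho=2^{-a-1}$. Draw a uniform secret $s\in\{0,1\}^{a+b}$. Tokens are uniform bits and rewards are Bernoulli.

Up to level $a$, let $u(y)$ be $1/4$ plus half the binary fraction spelled by $y$. At level $a+j$, for $1\le j\le b$, let
$$u(y)=\tfrac14+\rho\,2^{j/q}\,\mathbf 1\{y=s^{(1:a+j)}\}.$$
Later tokens leave $u$ unchanged.

Distinct prefixes at level $a$ are at least $\rho$ apart. At each of the next $b$ steps, a gap survives only if exactly one of the two prefixes follows $s$ and the common token continues $s$. Its $q$-th moment after step $j$ is therefore at most $\frac12\rho^q2^j=\rho^q2^{j-1}$, which is at most the $q$-th power of the previous gap. All other steps preserve gaps. Since $p$ is uniform, both assumptions hold.

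We have $2^{a+b}\le N$ and $\rho2^{b/q}\in(1/4,1/2]$. Thus $t_N>1/2$, and every good response begins with $s$.

Compare with the null instance, in which $u=1/4$ beyond level $a$. For $x\in[0,1/2]$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac14)\,\|\,\mathrm{Ber}(\tfrac14+x)\big)\le\tfrac{16}3x^2.$$
Put $\omega=\min\{3,q+1\}$. Averaged over $s$, a submission at level $a+j$ contributes divergence at most
$$\tfrac{16}3\,2^{-a-j}\rho^2\,2^{2j/q}=\tfrac43\,2^{-3a+j(2/q-1)}\le\tfrac43\,2^{-a\omega}.$$
Deeper submissions behave as $j=b$, and those up to level $a$ contribute nothing.

Under the null, the output begins with $s$ with probability $2^{-a-b}\le1/4$. By the chain rule, Pinsker's inequality and Jensen's inequality, the average success probability after $T$ rounds is at most $\frac14+(\frac23T2^{-a\omega})^{1/2}$. Reaching $1/2$ requires
$$T\ge\tfrac3{32}\,2^{a\omega}\ge\tfrac3{256}\,N^{\omega/(q+1)}.\qquad\square$$

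*Proof of Theorem 5.2.* For the first bound, draw $\lceil2N\rceil$ responses, estimate each utility within $\varepsilon/2$, and return the response with the best estimate. Some response reaches $t_N$ with probability at least $1-e^{-2}$. With $\tilde O(\varepsilon^{-2})$ rounds each, all estimates are accurate with probability at least $0.9$.

For the second bound, set $\eta=\varepsilon N^{-1/(q+1)}/(6L)$ and run Algorithm 1 with $\lceil2N^{1/(q+1)}\rceil$ seeds and the following changes. Estimate each pool member's utility from $\tilde O(\eta^{-2})$ fresh rewards. Keep one member for each length-$\eta$ interval of estimates, and return the member of $P_L$ with the best estimate. Each pool has size $O(n/\eta)$, so this takes $\tilde O(nL\eta^{-3})$ rounds.

With probability at least $0.9$, all estimates are within $\eta$. Case 2 of Lemma B.2 then holds with $r=3\eta$. Take $t=t_N-\varepsilon/2$ and $\theta=(3L\eta)^q$. Since $V(\emptyset)\ge(\varepsilon/2)^q/N$, each seed is lucky with probability at least $N^{-1/(q+1)}$. So some seed is lucky with probability at least $1-e^{-2}$. Both events hold with probability at least $0.9-e^{-2}>3/4$, and then the output has utility above $t-2\eta\ge t_N-\varepsilon$. $\square$

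### B.5 Proofs for the applications and the example

*Proof of Corollary 6.1.* Apply Theorem 4.3 with $g_t(x)=\min\{1,2(x-t)_+/\varepsilon\}^q$, $\Lambda=2q/\varepsilon$, $C=N$ and error $\xi'$. If $t\le t_N-\varepsilon/2$, then $Z\ge1/N$, so the output's utility exceeds $t$ with probability at least $1-\xi'$.

Run a binary search over the multiples of $\varepsilon/2$, from $-\varepsilon/2$ to the first one that is at least 1. Move up exactly when the output's utility exceeds $t$. Take $\xi'$ to be $\xi$ divided by the $O(\log(2/\varepsilon))$ bound on the number of calls. With probability at least $1-\xi$, the final upper endpoint exceeds $t_N-\varepsilon/2$. We hold a response whose utility is above the lower endpoint, and hence above $t_N-\varepsilon$. $\square$

*Proof of Corollary 6.2.* For decoding, keep one pool member per cube of side $r=(NL^q/\varepsilon^q)^{-1/(d+q)}$. The proof of Lemma B.2(2) applies to embedding distances, because the Lipschitz condition still gives $D_L\ge(u(Y)-t)_+$. With $t=t_N-\varepsilon$ and $\theta=(Lr)^q$, a seed is lucky with probability at least $r^d$. So $\lceil r^{-d}\rceil$ seeds and $O(r^{-d})$ cubes suffice.

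For sampling, use rejection sampling if $\Lambda^d>C$. Otherwise take $\delta=(\Lambda^d/C)^{q/(d+q)}$, and let cells be cubes of side $\alpha\delta^{1/q}/\Lambda$. Lemma B.4 holds with the same proof, and there are $O(H^d\delta C)$ cells per level. The rest of Appendix B.3 uses only that lemma and the number of cells. Here $\delta C=(C\Lambda^q)^{d/(d+q)}$.

For the lower bounds, let $\Gamma$ be the new rate and $m$ the largest power of two not exceeding $\Gamma^{1/d}/22$. In Lemma B.3, let phase 1 spell $d$ coordinates of $\log_2m$ bits each, which gives $m^d$ lanes. In phase 2, add the password offset to the first coordinate and rescale the whole vector. Let $u$ be the first coordinate on incomplete prefixes, and embed a response as $(u,0,\dots,0)$. With $\lambda=\min\{1,(22\Delta m)^{-q}\}$ we have $\lambda/m^d\ge1/N$. Distinct lanes remain $1/(2m)$ apart before rescaling, so both assumptions are verified as before. The counting argument then applies with $m^d=\Omega(\Gamma)$ lanes. $\square$

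*The Bayesian example.* Let the topics have token laws $P_0,P_1$ with full support. At posterior $s$, the next token has law $p_s=sP_1+(1-s)P_0$, and the update is $f_\tau(s)=sP_1(\tau)/p_s(\tau)$. This update increases with $s$ and with the likelihood ratio of $\tau$, and its mean under $p_s$ is $s$.

For $s>s'$,
$$\mathbb E_{\tau\sim p_s}|f_\tau(s)-f_\tau(s')|=(s-s')\Big(1-\sum_\tau\big(P_1(\tau)-P_0(\tau)\big)\big(f_\tau(s')-s'\big)\Big)\le s-s',$$
because every summand is nonnegative. This is Assumption 3.1 with $q=1$.

Now order the tokens by likelihood ratio. Then $p_s$ stochastically dominates $p_{s'}$, so the monotone coupling has $f_\tau(s)\ge f_{\tau'}(s')$. Its expected gap is exactly $s-s'$, which is Assumption 4.2 with $q=1$. $\square$
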